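# Geometric ergodicity and sharp mixing times for AutoStep MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

AutoStep MCMC chooses the step size of a Metropolis proposal by doubling or halving at every iteration. It is known to be invariant, irreducible, and aperiodic, but these properties give no rate of convergence. In this work, we prove that the unmodified random-walk version is geometrically ergodic, for every initial step size, on a class of targets whose tails range from polynomial to doubly exponential. The class includes heavy-tailed and ridge-shaped targets on which every fixed step size fails. For regular spherical targets $\pi$ on $\mathbb R^d$, we show that the warm-start mixing time has exact order $d+\operatorname{Var}_\pi(\log\pi)$, with constants independent of the initial step size. Finally, we show that the Langevin version is geometrically ergodic on every multivariate Student-$t$ target and on no Gaussian target.

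## 1 Introduction

The reliability of a Markov chain Monte Carlo (MCMC) estimate depends on how quickly the chain forgets its starting point. The standard benchmark is geometric ergodicity, which for reversible chains gives a central limit theorem for every square-integrable function. Samplers with a fixed step size can miss this benchmark when the natural length scale of the target varies. Random-walk Metropolis–Hastings (RWMH) is geometrically ergodic for superexponential tails with regular contours (Jarner & Hansen, 2000). It fails for heavy tails, where its steps are too short (Jarner & Tweedie, 2003), and on narrowing ridges, where they are too long (Roberts & Tweedie, 1996a).

Existing remedies with convergence guarantees are of three kinds. Randomized step sizes inherit a spectral gap from the fixed-step kernel and make it less sensitive to tuning (Grazzi et al., 2026b), and can improve its dependence on dimension (Qin, 2026). Position-dependent proposals can restore geometric ergodicity when the user supplies a suitable scale function (Livingstone, 2021). Transformations and polar coordinates handle heavy tails by working relative to a chosen centre (Johnson & Geyer, 2012; Grazzi et al., 2026a; Milinanni et al., 2026). Samplers of this last kind can even have a dimension-free gap on spherical targets (Rudolf & Schär, 2026).

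Locally adaptive kernels instead search for a step size at the current state (Biron-Lattes et al., 2024; Bou-Rabee et al., 2024; Tran et al., 2026). The work closest to ours is that of Liu et al. (2025), who introduced AutoStep MCMC and proved that it is $\pi$-invariant, irreducible, and aperiodic. Their irreducibility proof uses only those transitions in which the search keeps the initial step size, so it cannot show a benefit from adaptation. The obstacle to a rate is that a move is accepted only if a second search, run backwards from the proposal, returns the same step size. We know of no published convergence rate for AutoStep.

In this work, we control both searches and strengthen the ergodicity result of Liu et al. without changing their kernel. Theorem 3.3 gives a spectral gap for AutoStep RWMH under tail conditions that require no convexity, symmetry, or moments of $|x|$. Theorem 3.7 determines the mixing time on spherical targets up to constants, uniformly in the initial step size. Theorem 3.9 treats the AutoStep Metropolis-adjusted Langevin algorithm (MALA). All proofs are in Appendix A.

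Note that the passage from overlapping transitions and isoperimetry to a rate is classical (Lovász & Simonovits, 1993; Andrieu et al., 2023, 2024). Our isoperimetric estimates adapt arguments of Cattiaux et al. (2010) and Bobkov (2003). The new ingredient is the analysis of the step size search.

## 2 Background

Let $\pi(x)\propto e^{-U(x)}$ be a probability density on $\mathbb R^d$. Throughout, $U$ is continuous and $U(x)\to\infty$ as $|x|\to\infty$. Fix a positive definite mass matrix $M$ and an initial step size $\theta_0>0$, and put $\theta_j=2^j\theta_0$ for $j\in\mathbb Z$. We consider two involutions $f_\theta(x,z)=(y,z')$:

$$
\begin{aligned}
\text{RWMH:}\quad&y=x+\theta M^{-1}z,& z'&=-z,\\
\text{MALA:}\quad&y=x+\theta M^{-1}\big(z-\tfrac\theta2\nabla U(x)\big),& z'&=-z+\tfrac\theta2\big(\nabla U(x)+\nabla U(y)\big).
\end{aligned}
$$

The log acceptance ratio is

$$\ell(x,z,\theta)=U(x)-U(y)+\tfrac12z^\top M^{-1}z-\tfrac12z'^\top M^{-1}z'.$$

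From state $x$, AutoStep draws $z\sim\mathcal N(0,M)$ and thresholds $A<B$, distributed as the order statistics of two independent standard exponentials. These are $|\log b|$ and $|\log a|$ in Liu et al. (2025). With $\ell_j=\ell(x,z,\theta_j)$, the search returns

$$
\mu(x,z)=\begin{cases}
\min\{j\ge1:|\ell_j|\ge A\}-1,&|\ell_0|<A,\\
\max\{j\le-1:|\ell_j|\le B\},&|\ell_0|>B,\\
0,&\text{otherwise.}
\end{cases}
$$

Let $j=\mu(x,z)$ and $(y,z')=f_{\theta_j}(x,z)$. If the reverse search, with the same thresholds, gives $\mu(y,z')=j$, the chain moves to $y$ with probability $\min\{1,e^{\ell_j}\}$. In all other cases it stays at $x$. For the targets below, $|\ell|$ almost surely tends to $0$ as $\theta\to0$ and to $\infty$ as $\theta\to\infty$, so both searches terminate.

The resulting kernel $P$ is $\pi$-reversible (Liu et al., 2025, Section 4.1 and Appendix A). Its spectral gap is

$$\operatorname{Gap}(P)=1-\sup\{\|Pf\|:\ \|f\|=1,\ \pi(f)=0\},$$

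where norms of functions are taken in $L^2(\pi)$. An irreducible reversible chain has a positive gap if and only if it is *geometrically ergodic*, meaning that $\|P^n(x,\cdot)-\pi\|_{\rm TV}\le C(x)\varrho^n$ for some $\varrho<1$ and $\pi$-a.e. $x$ (Roberts & Rosenthal, 1997; Roberts & Tweedie, 2001).

## 3 Theoretical Analysis

### 3.1 Geometric ergodicity

AutoStep RWMH looks for a step that changes $U$ by an amount of order one, so its natural length scale is $1/|\nabla U|$. The first assumption says that $U$ is regular on this scale. Its second inequality holds whenever some derivative of order at least two is bounded, for example when $U$ is a polynomial.

**Assumption 3.1.** There are $k\ge2$ and $C<\infty$ such that, outside a ball, $U$ is $C^k$, $\nabla U\ne0$, and

$$\|\nabla^2U\|\le C|\nabla U|^2,\qquad\|\nabla^kU\|\le C(1+|\nabla U|).$$

The second assumption says that probability mass decays at a positive rate along some flow moving on this scale. The flow is used only in the proof.

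**Assumption 3.2.** Outside a ball there is a $C^1$ vector field $Y$ such that $|Y||\nabla U|$ is bounded and

$$\liminf_{|x|\to\infty}\,(Y\cdot\nabla U-\operatorname{div}Y)>0.$$

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, AutoStep RWMH has a positive spectral gap, and is geometrically ergodic, for every $\theta_0$ and $M$.*

The next result gives conditions that can be checked directly.

**Corollary 3.4.** *The conclusion of Theorem 3.3 holds in each of the following cases.*

*(a) Assumption 3.1 holds and $\|\nabla^2U\|=o(|\nabla U|^2)$ as $|x|\to\infty$.*

*(b) $U$ is $C^2$ outside a ball, $|\nabla U|=O(|x|^{-1})$, $\|\nabla^2U\|=O(|x|^{-2})$, and $\liminf_{|x|\to\infty}x\cdot\nabla U(x)>d$. This includes every finite mixture of multivariate Student-$t$ distributions.*

*(c) $d=2$ and $U(x)=x_1^2+x_1^2x_2^2+x_2^2$.*

Case (a) covers $U=|x|^\beta$ for all $\beta>0$, $U=e^{|x|}$, and every strongly convex $C^2$ potential with bounded Hessian. Fixed-step RWMH is not geometrically ergodic for any step size in case (b) (Jarner & Tweedie, 2003) or in case (c) (Roberts & Tweedie, 1996a). The same search therefore repairs both failures.

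Some tail condition is necessary. The following is a variant of the energy jump bound of Liu et al. (2025) and of an argument of Caracciolo et al. (1994).

**Proposition 3.5.** *AutoStep RWMH satisfies $\operatorname{Gap}(P)\le7/(4\operatorname{Var}_\pi U)$.*

For example, if $U=d\log|x|+2\log\log|x|$ outside a ball, then $\operatorname{Var}_\pi U=\infty$ and the gap is zero. Here $x\cdot\nabla U\to d$, so the strict inequality in Corollary 3.4(b) cannot be relaxed to a weak one.

### 3.2 Mixing time

Next, we determine the rate for spherical targets whose log-radius has a log-concave law. Allowing a general mass matrix covers elliptical targets too, by a linear change of variables.

**Assumption 3.6.** We have $d\ge2$ and $U(x)=\psi(\log|x|)$ for $x\ne0$, where $\psi$ is $C^2$, $\psi'>0$, and $0\le\psi''\le L\psi'$ for some $L\ge1$. The condition number of $M$ is at most $\kappa$.

This holds for $U=|x|^\beta$ with $L=\max\{1,\beta\}$, and for every standard Student-$t$ target with $L=2$. Let $t_{\rm mix}(W,\epsilon)$ be the least $n$ such that $\|\pi_0P^n-\pi\|_{\rm TV}\le\epsilon$ for all distributions $\pi_0\le W\pi$, and define

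$$\Lambda=d+\operatorname{Var}_\pi U.$$

**Theorem 3.7.** *Under Assumption 3.6, there are $c,C>0$ depending only on $L$ and $\kappa$ such that, for every $\theta_0>0$, $W\ge1$, and $\epsilon\in(0,1/2]$, AutoStep RWMH satisfies*

$$t_{\rm mix}(W,\epsilon)\le C\Lambda\,(W/\epsilon)^{16L/d}\log(W/\epsilon),\qquad t_{\rm mix}(4,1/8)\ge c\Lambda.$$

In particular, $t_{\rm mix}(4,1/8)\asymp\Lambda$ however badly $\theta_0$ is chosen. The factor $(W/\epsilon)^{16L/d}$ stays bounded as long as $\log(W/\epsilon)=O(d)$. For $U=|x|^\beta$, the variable $U$ is $\operatorname{Gamma}(d/\beta,1)$ under $\pi$, so $\Lambda=d+d/\beta$. For Student-$t$ targets we also obtain the order of the gap.

**Corollary 3.8.** *Let $\pi$ be the standard Student-$t$ distribution with $\nu>0$ degrees of freedom in dimension $d\ge2$, and let $M=I$. Then*

$$\Lambda\asymp d+d^2/\nu+d^2/\nu^2.$$

*If $\theta_0$ is within a fixed factor of $\sqrt{\nu/(d(d+\nu))}$, then AutoStep RWMH has $\operatorname{Gap}(P)\asymp1/\Lambda$, with constants depending only on that factor.*

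For fixed $\nu$, the order $d^2$ agrees with the high-dimensional scaling of RWMH found by Kamatani (2014), although RWMH has no gap on these targets. The condition on $\theta_0$ is used only near the mode.

### 3.3 Langevin proposals

Fixed-step MALA is geometrically ergodic on Gaussian targets when its step size is small, and never on Student-$t$ targets (Roberts & Tweedie, 1996b). The search reverses this pattern.

**Theorem 3.9.** *For every $d$, $\theta_0$, and $M$, AutoStep MALA has*

*(a) a positive spectral gap on every multivariate Student-$t$ target, and*

*(b) zero spectral gap on every Gaussian target.*

Part (b) comes from the factor 2 in the search. Far from the mode, the reverse leapfrog step of twice the selected size ends almost where it began. Its energy error is then small, and the reverse search stops too early. This accounts, in the Gaussian case, for the decaying tail acceptance probabilities reported by Liu et al. (2025, Appendix B).

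## 4 Conclusion

We proved that AutoStep RWMH is geometrically ergodic on light-tailed, heavy-tailed, and ridge-shaped targets, and found its mixing time on spherical targets uniformly in the initial step size. We also showed that the hypotheses of the original ergodicity result do not by themselves imply a geometric rate, for either RWMH or MALA. Our bounds count iterations and keep $\theta_0$ and $M$ fixed. Dimension-explicit bounds beyond elliptical targets, and an analysis of round-based tuning, are left for future work.

## A Proofs

We write $\mathbb B(x,R)$ for a Euclidean ball. The positive constants $c,C$ may change from line to line.

### A.1 General tools

Let $q_j(x,\cdot)$ be the Gaussian proposal density at step size $\theta_j$. Given $x$, $y$, and $j$, the momentum $z$ is determined. Accepted moves therefore have density

$$p(x,y)=\sum_{j\in\mathbb Z}q_j(x,y)\min\{1,e^{\ell_j}\}\,\mathbb P_{A,B}(\text{both searches return }j).$$

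Reversing a move changes only the sign of $\ell$, so both searches return $0$ when $A\le|\ell_0|\le B$. Hence, for both RWMH and MALA,

$$p(x,y)\ge2e^{-2|\ell_0|}\big(1-e^{-|\ell_0|}\big)q_0(x,y).\tag{1}$$

For RWMH, put $h=y-x$ and

$$\Delta_t^+=|U(x+th)-U(x)|,\qquad\Delta_t^-=|U(y-th)-U(y)|.$$

For $s\in(0,1]$, call $(x,y)$ *$(s,j)$-good* if

- $\Delta_t^\pm\le5s/4$ for $0<t\le1$, and
- $\Delta_t^\pm\ge3s/2$ for every power of two $t$ with $2\le t\le\max\{2,2^{-j}\}$.

**Lemma A.1.** *For AutoStep RWMH, an $(s,j)$-good pair satisfies $p(x,y)\ge cs^2q_j(x,y)$, with $c$ universal.*

*Proof.* At step size $t\theta_j$, the forward and reverse searches see $|\ell|=\Delta_t^+$ and $|\ell|=\Delta_t^-$. If $j\ge0$, both return $j$ when $A\in(5s/4,3s/2)$. If $j<0$, both return $j$ when $B$ lies in this interval. The densities of $A$ and $B$ are $2e^{-2u}$ and $2e^{-u}(1-e^{-u})$, so each event has probability at least $cs^2$. Finally, $\min\{1,e^{\ell_j}\}\ge e^{-5/4}$. ∎

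The next lemma is a version of the standard conductance argument. We apply it to $P^2$ so that no laziness is needed.

**Lemma A.2.** *Let $\Omega$ be a nonempty open set, and let $\sigma$ be 1-Lipschitz on $\mathbb R^d$ and positive on $\Omega$. Suppose that $\varepsilon\in(0,1]$ and $\Gamma\ge1$ satisfy:*

*(i) $\|P(x,\cdot)-P(x',\cdot)\|_{\rm TV}\le1-\varepsilon$ whenever $x\in\Omega$ and $|x'-x|\le\sigma(x)$;*

*(ii) $\inf_m\int_\Omega|g-m|\,d\pi\le\Gamma\int_\Omega\sigma|\nabla g|\,d\pi$ for all bounded locally Lipschitz $g$ on $\Omega$.*

*Put $\gamma=\varepsilon^2/(288\Gamma^2)$. Then every bounded $f$ satisfies*

$$\operatorname{Var}_\pi f\le\gamma^{-1}\big(\|f\|^2-\|Pf\|^2\big)+2\pi(\Omega^c)(\sup f-\inf f)^2.$$

*In particular, $\operatorname{Gap}(P)\ge\gamma/2$ if $\pi(\Omega)=1$.*

*Proof.* The measure $Q(dx,dy)=\pi(dx)P^2(x,dy)$ is symmetric, and (i) also holds for $P^2$. For a Borel set $S$, define

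$$S_1=\{x\in\Omega\cap S:P^2(x,S^c)<\varepsilon/2\},\qquad S_2=\{x\in\Omega\setminus S:P^2(x,S)<\varepsilon/2\},$$

and $S_3=\Omega\setminus(S_1\cup S_2)$. By symmetry, $Q(S\times S^c)\ge\varepsilon\pi(S_3)/4$.

Suppose that $S_1$ is nonempty. The function $g=\min\{1,\operatorname{dist}(\cdot,S_1)/\sigma\}$ is $0$ on $S_1$, and is $1$ on $S_2$ by (i). Its gradient vanishes a.e. on its level sets, so $\sigma|\nabla g|\le2\cdot\mathbf 1_{S_3}$ a.e. on $\Omega$. Thus (ii) gives $\min\{\pi(S_1),\pi(S_2)\}\le2\Gamma\pi(S_3)$, which is also true if $S_1$ is empty. Consequently,

$$\min\{\pi(\Omega\cap S),\pi(\Omega\setminus S)\}\le(12\Gamma/\varepsilon)\,Q(S\times S^c).$$

Let $m$ be a median of $f$ under $\pi(\cdot\mid\Omega)$, and put $u=f-m$ and $v=u|u|$. Let

$$\mathcal E=\tfrac12\int(f(x)-f(y))^2\,dQ=\|f\|^2-\|Pf\|^2.$$

Integrate the set inequality over the level sets of $v$. Then use $|v(x)-v(y)|\le|u(x)-u(y)|(|u(x)|+|u(y)|)$ and the Cauchy–Schwarz inequality:

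$$\int_\Omega u^2\,d\pi\le\frac{6\Gamma}\varepsilon\int|v(x)-v(y)|\,dQ\le\frac{12\Gamma}\varepsilon\sqrt{2\mathcal E}\,\|u\|\le\frac{\mathcal E}{2\gamma}+\frac{\|u\|^2}2.$$

Add $\int_{\Omega^c}u^2\,d\pi\le\pi(\Omega^c)(\sup f-\inf f)^2$, rearrange, and use $\operatorname{Var}_\pi f\le\|u\|^2$. The gap bound follows since bounded functions are dense in $L^2(\pi)$. ∎

**Lemma A.3.** *Let $r$ be a positive Lipschitz function on $\mathbb R^d$. Suppose that $\ell$ is continuous and $\ell(x,\cdot,\theta_0)\not\equiv0$ for each $x$. Suppose also that, outside a ball:*

- *condition (i) holds with $\sigma=\delta r$, for some $\delta,\varepsilon>0$;*
- *$U$ is $C^1$, and some $C^1$ field $Y$ satisfies $|Y|\le Cr$ and $Y\cdot\nabla U-\operatorname{div}Y\ge1$.*

*Then $\operatorname{Gap}(P)>0$ and $P$ is geometrically ergodic.*

*Proof.* The right side of (1) is jointly continuous, and for each $x$ it is positive at some $y$. So every point has a neighbourhood on which the kernels dominate a common nonzero measure. By compactness, after decreasing $\delta$ and $\varepsilon$, condition (i) holds on $\Omega=\mathbb R^d$ and $\delta r$ is 1-Lipschitz.

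Multiply $Y$ by a cutoff so that it vanishes on a large ball. Then $Y\cdot\nabla U-\operatorname{div}Y\ge1-C\mathbf 1_D$ everywhere, for some ball $D$. For bounded locally Lipschitz $g$, integration by parts gives

$$\int|g-m|\,d\pi\le C\int_D|g-m|\,d\pi+\int|Y||\nabla g|\,d\pi.$$

To justify this, insert a cutoff at radius $R$ with gradient $O(1/R)$. Since $|Y|\le C(1+|x|)$, the extra term is $O(\pi(|x|\ge R))\to0$.

Take $m$ to be the Lebesgue mean of $g$ on $D$. Both $\pi$ and $r$ are bounded above and away from zero on $D$, so the $L^1$ Poincaré inequality on $D$ yields (ii). Lemma A.2 gives a positive gap, and so every absolutely continuous initial law converges to $\pi$. By (1), each $P(x,\cdot)$ has a nonzero absolutely continuous part. The chain is therefore irreducible, and hence geometrically ergodic. ∎

### A.2 Geometric ergodicity

**Proof of Theorem 3.3.** The assumptions are preserved by linear changes of variables, so take $M=I$. Constants may depend on $U$, $d$, and $\theta_0$, but not on $x$, $s$, or $R$ below.

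By Assumption 3.1, $1/|\nabla U|$ has bounded gradient outside a ball. A cutoff extends it to a positive Lipschitz function $r$ on $\mathbb R^d$. For a small $c_0$ and all large $|w|$, the ball $\mathbb B(w,c_0r(w))$ lies in the region where $r=1/|\nabla U|$ and Assumption 3.1 applies, and $r\ge r(w)/2$ on it. Therefore

$$|\nabla U(v)-\nabla U(w)|\le C|v-w|/r(w)^2\qquad\text{for }|v-w|\le c_0r(w).\tag{2}$$

By Assumption 3.2 and Lemma A.3, it suffices to prove (i) for large $|x|$. Fix such an $x$ and a small $s>0$. A halving search may stop too early if it lands in the shell

$$Z=\{v:|U(v)-U(x)|\le3s\}.$$

The number of halvings can be unbounded in $x$, so we need an estimate that is summable over scales.

*Step 1: the shell is thin.* Let $\phi(R)$ be the fraction of $\mathbb B(x,R)$ occupied by $Z$. We claim that

$$\phi(R)\le C\min\Big\{\sqrt s,\ \big(r(x)/R\big)^{1/(k-1)}+R\Big\}\qquad\text{for }\sqrt s\,r(x)\le R\le2\theta_0.\tag{3}$$

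For the first bound, let $w\in\mathbb B(x,R)$ and consider $\mathbb B(w,\sqrt s\,r(w))$. Its radius is at most $2R$ for small $s$, because $r$ is Lipschitz. By (2), the derivative of $U$ in the direction of $\nabla U(w)$ is at least $1/(2r(w))$ on this ball. Each chord in that direction thus meets $Z$ in length at most $12s\,r(w)$, so $Z$ occupies a fraction at most $C\sqrt s$ of the ball.

By Vitali's lemma, some subfamily of these balls covers $\mathbb B(x,R)$ and becomes disjoint when the radii are divided by five. Its total volume is at most $CR^d$, which proves $\phi(R)\le C\sqrt s$.

The second bound is trivial unless $r(x)<R<R_0$, for a small constant $R_0\le1$. In that case put $N=\sup_{\mathbb B(x,R)}|\nabla U|$, so that $N\ge1/r(x)>1$. Let $V$ be the Taylor polynomial of $U-U(x)$ at $x$ of degree $k-1$. On $\mathbb B(x,R)$, Assumption 3.1 gives

$$|U-U(x)-V|\le CNR^k,\qquad|\nabla U-\nabla V|\le CNR^{k-1}\le N/2.$$

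Hence $\sup|\nabla V|\ge N/2$ on this ball. Rescaling and using the equivalence of norms on polynomials of fixed degree gives $\sup|V|\ge cRN$.

The Remez inequality of Brudnyi & Ganzburg (1973) states that

$$\sup_D|V|\le\big(4d\operatorname{vol}(D)/\operatorname{vol}(E)\big)^{k-1}\sup_E|V|$$

for a convex body $D$, a subset $E$ of positive measure, and a polynomial $V$ of degree at most $k-1$. On $Z\cap\mathbb B(x,R)$ we have $|V|\le1+CNR^k$. Therefore

$$\phi(R)\le C\big((RN)^{-1}+R^{k-1}\big)^{1/(k-1)},$$

which proves (3).

Now sum (3) over any sequence of radii with ratio 2 in the stated range. Each of $(r(x)/R)^{1/(k-1)}$ and $R$ exceeds $\sqrt s$ for only $O(\log(1/s))$ of these radii, and its remaining values form a geometric series. Thus

$$\sum_R\phi(R)\le C\sqrt s\log(1/s).\tag{4}$$

*Step 2: nearby states share good proposals.* Write $r=r(x)$ and $e=r\nabla U(x)$, a unit vector. Choose $j$ with $sr\le\theta_j<2sr$. Let

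$$E=\mathbb B(x+sre,sr/10),\qquad|x'-x|\le sr/10.$$

For $y\in E$ and $h=y-x'$, we have $|h|\le1.2sr$ and $h\cdot\nabla U(x)\in[0.8s,1.2s]$. For $t\le s^{-1/2}$, the segments from $x'$ to $x'+th$ and from $y$ to $y-th$ stay within $3\sqrt s\,r$ of $x$. By (2), for small $s$ the pair $(x',y)$ satisfies

$$\Delta_t^\pm=t\big(h\cdot\nabla U(x)+O(s^{3/2})\big)\in[3ts/4,\,5ts/4].$$

Also, $U(x')$ and $U(y)$ are within $3s/2$ of $U(x)$. So $(x',y)$ can fail to be $(s,j)$-good only if $x'+th$ or $y-th$ lies in $Z$ for some power of two $t\in(s^{-1/2},\theta_0/\theta_j]$.

For such $t$, both points lie in $\mathbb B(x,R_t)$, where $R_t=2tsr\in[\sqrt s\,r,2\theta_0]$. As functions of $y$, they are dilations with ratios $t$ and $1-t$. The fraction of $E$ excluded by this $t$ is therefore at most $C\phi(R_t)$. By (4), we can fix $s$, independently of $x$ and $x'$, so that at most a quarter of $E$ is excluded in total.

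At least half of $E$ is then good for both $x$ and $x'$. On that set, $q_j(x,\cdot)$ and $q_j(x',\cdot)$ are at least $c(sr)^{-d}$. Lemma A.1 gives $\int\min\{p(x,y),p(x',y)\}\,dy\ge cs^2$. This is (i) with $\delta=s/10$. ∎

**Proof of Corollary 3.4.** In cases (a) and (c), take $Y=\nabla U/|\nabla U|^2$. Then $Y\cdot\nabla U=1$ and

$$\operatorname{div}Y=\frac{\operatorname{tr}\nabla^2U}{|\nabla U|^2}-\frac{2\,\nabla^2U[\nabla U,\nabla U]}{|\nabla U|^4}.$$

In case (a) this tends to zero.

In case (c), $\nabla U=(2x_1(1+x_2^2),\,2x_2(1+x_1^2))$. Thus $|\nabla U|^2\ge4|x|^2$ and $\|\nabla^2U\|\le C(1+|x|^2)$, so Assumption 3.1 holds with $k=4$. Every term of $\nabla^2U[\nabla U,\nabla U]$ is nonnegative, and $\operatorname{tr}\nabla^2U=4+2|x|^2$. Hence $\operatorname{div}Y\le1/2+|x|^{-2}$.

In case (b), $|\nabla U|\ge d/|x|$ for large $|x|$, so take $k=2$ and $Y=x$. For a mixture of Student-$t$ densities with potentials $U_i$, there are probability weights $\omega_i(x)$ such that

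$$\nabla U=\sum_i\omega_i\nabla U_i,\qquad\nabla^2U=\sum_i\omega_i\big(\nabla^2U_i-\nabla U_i\nabla U_i^\top\big)+\nabla U\nabla U^\top.$$

Each $U_i$ satisfies the derivative bounds in (b), and $x\cdot\nabla U_i\to d+\nu_i$. So $U$ satisfies (b). ∎

**Proof of Proposition 3.5.** The selected step always has $|\ell|\le B$. For the stationary chain $(X_n)$, this gives

$$\mathbb E\big(U(X_1)-U(X_0)\big)^2\le\mathbb EB^2=7/2.\tag{5}$$

Apply the general inequality

$$\operatorname{Gap}(P)\operatorname{Var}_\pi f\le\tfrac12\mathbb E\big(f(X_1)-f(X_0)\big)^2\tag{6}$$

to $f=\min\{U,n\}$, and let $n\to\infty$. ∎

### A.3 Mixing time

In this subsection Assumption 3.6 holds, and constants depend only on $L$ and $\kappa$. By rescaling $\theta_0$, we may assume that $\Sigma=M^{-1}$ has eigenvalues in $[1/\kappa,1]$. Define

$$G(x)=\psi'(\log|x|),\qquad w(x)=\frac{|x|}{d+G(x)},\qquad\Omega_\eta=\{x\ne0:G(x)>\eta d\}.$$

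The function $w$, with $w(0)=0$, is $(1+L)$-Lipschitz. Continuity of $U$ at $0$ gives $\psi'(-\infty)=0$, and integrability gives $\psi'(\infty)>d$.

Under $\pi$, the log-radius $T=\log|X|$ has the log-concave density $\rho(t)\propto e^{dt-\psi(t)}$. We use three facts about a real random variable $T$ with a log-concave density $\rho$, distribution function $F$, and $\rho_*=\sup\rho$:

$$\rho\ge\rho_*\min\{F,1-F\},\qquad\tfrac1{12}\le\rho_*^2\operatorname{Var}T\le1,\qquad\operatorname{Var}\log\rho(T)\le1.\tag{7}$$

The first follows from the concavity of $\rho\circ F^{-1}$ (Bobkov, 1996). The others are in Bobkov & Chistyakov (2015) and Fradelizi et al. (2016). Since $U=dT-\log\rho(T)+\text{const}$, the standard deviations of $U$ and $dT$ differ by at most 1. Hence

$$\Lambda\asymp d+d^2\operatorname{Var}T\asymp d+d^2/\rho_*^2.\tag{8}$$

**Lemma A.4.** *There is a constant $\delta>0$ such that, for $\eta\in(0,1/2]$, $x\in\Omega_\eta$, and $|x'-x|\le\delta w(x)$,*

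$$\|P(x,\cdot)-P(x',\cdot)\|_{\rm TV}\le1-c\eta^2.$$

*Proof.* Write $R=|x|$ and $G=G(x)$. For a small constant $\tau$, choose $j$ such that $\theta=\theta_j\in[\tau w(x),2\tau w(x))$. Then $\theta d\le2\tau R$. Define

$$\lambda(x,y)=\frac{|y|^2-|x|^2}{|y-x|^2}.$$

The reverse ray $y-t(y-x)$ returns to the level set of $y$ at $t=\lambda+1$. We look for proposals that put this value between two powers of two.

*Step 1: choice of proposals.* Write $y=x+\theta N$ with $N\sim\mathcal N(0,\Sigma)$, and put $e=x/R$. Decompose $N=\xi v+N'$, where $\xi=N\cdot e$ and $v=\Sigma e/(e^\top\Sigma e)$. Then $|v|\le\sqrt\kappa$ and $\operatorname{Var}\xi\in[1/\kappa,1]$. The vector $N'$ is independent of $\xi$, and is Gaussian on $e^\perp$ with covariance eigenvalues in $[1/\kappa,1]$. Since $d\ge2$, there is a constant $a\in(0,1)$ such that

$$a^2d\le|N'|^2\le4d$$

with probability at least $1/2$. Fix such an $N'$, and put $\xi_0=a/(80\sqrt\kappa)$.

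For $\xi\in[\xi_0,8\xi_0]$ we have $|N|/|N'|\in[0.9,1.1]$ and, if $\tau$ is small,

$$\lambda(x,y)-1=\frac{2R\xi}{\theta|N|^2}\ge200.$$

This quantity is more than five times larger at $8\xi_0$ than at $\xi_0$. So there is a least $\xi_*\in[\xi_0,8\xi_0]$ at which $\lambda+1=1.5\cdot2^n$ for some integer $n$. The corresponding proposal $y_*$ satisfies $|y_*-x|\ge c\theta$ and $|y_*|^2-R^2\asymp R\theta$, with constants independent of $\tau$.

Now let $|\xi-\xi_*|\le\delta_1$ and $|x'-x|\le\delta_1\theta$. Passing from $(x,y_*)$ to $(x',y)$ changes the increment by $O(\delta_1\theta)$ and the squared norms by $O(\delta_1R\theta)$. For a small constant $\delta_1$, the quantities $D=|y|^2-|x'|^2$ and $\lambda=\lambda(x',y)$ therefore satisfy

$$D\asymp R\theta,\qquad\lambda\ge100,\qquad1.4\cdot2^n\le\lambda+1\le1.6\cdot2^n.\tag{9}$$

Let $E$ be the set of all these proposals $y$, as $N'$ and $\xi$ vary. It does not depend on $x'$, and $\int_Eq_j(x,y)\,dy\ge c_1$ for a constant $c_1>0$.

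*Step 2: these proposals are good.* With $h=y-x'$,

$$|x'+th|^2-|x'|^2=D\,\frac{t(\lambda-1+t)}\lambda,\qquad|y-th|^2-|y|^2=-D\,\frac{t(\lambda+1-t)}\lambda.$$

Both expressions have absolute value at most $D$ for $0<t\le1$. We claim that both have absolute value at least $1.9D$ for every power of two $t\ge2$. This is clear for the first. For the second, $t(\lambda+1-t)/\lambda$ is concave in $t$. By (9), it is at least $1.98$ at $t=2$, at least $2^n/4$ at $t=2^n$, and at most $-t/4$ for $t\ge2^{n+1}$. Since $2^n\ge64$, the claim follows.

Write $U(x)=u(|x|^2)$. The function $u$ is increasing, $u'(R^2)=G/(2R^2)$, and the derivative of $\log u'(b)$ with respect to $\log b$ lies in $[-1,L/2]$. Both $D$ and $\big||x'|^2-R^2\big|$ are $O(\tau R^2)$. For small $\tau$, it follows that $u'$ is within 1% of $G/(2R^2)$ on $[|x'|^2-2D,\,|y|^2+2D]$. By monotonicity of $u$, the pair $(x',y)$ is then $(s,j)$-good with

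$$s=\frac{GD}{2R^2}\asymp\frac{\tau G}{d+G}.$$

Fix $\tau$ small enough for all of the above and for $s\le1$. Then $s\ge c\eta$, and Lemma A.1 gives $p(x',y)\ge c\eta^2q_j(x',y)$ on $E$.

*Step 3: overlap.* The total variation distance between $q_j(x,\cdot)$ and $q_j(x',\cdot)$ is at most $\sqrt\kappa\,|x-x'|/\theta$. Choose $\delta\le\delta_1\tau$ so that this is at most $c_1/2$. Then $\int_E\min\{p(x,y),p(x',y)\}\,dy\ge c\eta^2c_1/2$. ∎

**Lemma A.5.** *For $\eta\in[0,1/2]$, we have $\pi(\Omega_\eta^c)\le(2\eta)^{d/(2L)}$. If $\pi(\Omega_\eta^c)\le1/4$, then every bounded locally Lipschitz $g$ on $\Omega_\eta$ satisfies*

$$\inf_m\int_{\Omega_\eta}|g-m|\,d\pi\le C\sqrt\Lambda\int_{\Omega_\eta}w|\nabla g|\,d\pi.$$

*Proof.* The first claim is trivial for $\eta=0$. Otherwise let $t_\eta=\sup\{t:\psi'(t)\le\eta d\}$. Since $(\log\psi')'\le L$, we have $t_{1/2}-t_\eta\ge L^{-1}\log(1/(2\eta))$. Moreover, $(\log\rho)'\ge d/2$ to the left of $t_{1/2}$. Translating the integral of $\rho$ gives

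$$F(t_\eta)\le e^{-d(t_{1/2}-t_\eta)/2}F(t_{1/2})\le(2\eta)^{d/(2L)}.$$

For the second claim, let $\tilde{\mathbb E}$ denote expectation under $\pi(\cdot\mid\Omega_\eta)$. Under this law, the direction $\omega=X/|X|$ is uniform and independent of $T$. The density $\tilde\rho$ of $T$ is log-concave, with distribution function $\tilde F$. Its maximum is at least $\rho_*$, because the mode has $\psi'=d$ and is retained.

Where $\psi'\le2d$, (7) gives $\min\{\tilde F,1-\tilde F\}\le\tilde\rho/\rho_*$. Where $\psi'>2d$, log-concavity gives $1-\tilde F\le\tilde\rho/(\psi'-d)$. By (8), in both cases

$$\min\{\tilde F,1-\tilde F\}\le C\sqrt\Lambda\,\frac{\tilde\rho}{d+\psi'}.$$

Let $t^\circ$ be the median of $\tilde\rho$, and put $g^\circ(\omega)=g(e^{t^\circ}\omega)$. Integrating along rays and using $|\partial_tg|\le|x||\nabla g|$, we obtain

$$\tilde{\mathbb E}|g-g^\circ|\le\iint|\partial_tg(e^t\omega)|\min\{\tilde F,1-\tilde F\}\,dt\,d\omega\le C\sqrt\Lambda\,\tilde{\mathbb E}[w|\nabla g|].\tag{10}$$

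By Lévy's isoperimetric inequality, the uniform law on the unit sphere satisfies $\inf_m\int|f-m|\,d\omega\le Cd^{-1/2}\int|\nabla f|\,d\omega$. Hence, for a.e. $t$ in the support of $\tilde\rho$,

$$\inf_m\int|g^\circ-m|\,d\omega\le\int|g(e^t\omega)-g^\circ(\omega)|\,d\omega+\frac C{\sqrt d}\int e^t|\nabla g(e^t\omega)|\,d\omega.$$

We average this over $\{\psi'\le2d\}$, where $e^t\le3dw$. Since $\int\rho'=0$, we have $\mathbb E_\pi G=d$. By Markov's inequality and $\pi(\Omega_\eta^c)\le1/4$, the averaging set has probability at least $1/4$ under $\tilde\rho$. Thus

$$\inf_m\tilde{\mathbb E}|g^\circ-m|\le4\tilde{\mathbb E}|g-g^\circ|+C\sqrt d\,\tilde{\mathbb E}[w|\nabla g|].$$

Together with (10) and $d\le\Lambda$, this proves the claim. ∎

**Proof of Theorem 3.7.** *Upper bound.* Put $\eta=\frac12(\epsilon/W)^{4L/d}$, so that $\pi(\Omega_\eta^c)\le\epsilon^2/W^2\le1/4$. By Lemmas A.4 and A.5, Lemma A.2 applies on $\Omega_\eta$ with $\sigma=\delta w$ for a small constant $\delta$, and with $\gamma\ge c\eta^4/\Lambda$.

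Let $f=d\pi_0/d\pi$. By reversibility, $\pi_0P^n$ has density $P^nf\in[0,W]$ with respect to $\pi$. The variances $v_n=\operatorname{Var}_\pi P^nf$ satisfy $v_0\le W$ and

$$v_n\le\gamma^{-1}(v_n-v_{n+1})+2\epsilon^2.$$

Hence $v_n\le(1-\gamma)^nW+2\epsilon^2$. The total variation distance is at most $\sqrt{v_n}/2$, so $n\ge\gamma^{-1}\log(W/\epsilon^2)$ iterations suffice.

*Lower bound.* Let $(X_n)$ be stationary and put $\hat X_n=X_n/|X_n|$. The first move is along $\hat N=N/|N|$, where $N\sim\mathcal N(0,\Sigma)$ is independent of $X_0$. If $|X_1|\le|X_0|$, then $|X_1-X_0|\le2|X_0\cdot\hat N|$, and so $|\hat X_1-\hat X_0|\le4|\hat X_0\cdot\hat N|$. Writing $N=\Sigma^{1/2}\zeta$ with $\zeta$ standard normal shows that $\mathbb E(e\cdot\hat N)^2\le\kappa/d$ for every unit vector $e$. Reversibility then gives

$$\mathbb E|\hat X_1-\hat X_0|^2\le32\kappa/d.\tag{11}$$

Since $1-b^n\le n(1-b)$ on $[-1,1]$, the spectral theorem gives the inequality of Ball (1992):

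$$\mathbb E\big(f(X_n)-f(X_0)\big)^2\le n\,\mathbb E\big(f(X_1)-f(X_0)\big)^2,\qquad f\in L^2(\pi).\tag{12}$$

Let $n=t_{\rm mix}(4,1/8)$. If $\pi(S)\in[1/4,3/4]$, then $\pi(\cdot\mid S)\le4\pi$, and so

$$\mathbb P(X_0\in S,\ X_n\notin S)\ge1/32.\tag{13}$$

First average (13) over half-spaces through the origin with a uniformly random normal. The left side becomes at most $\mathbb E|\hat X_n-\hat X_0|/4$. By (11) and (12), $d\le Cn$.

Next apply (13) to $S=\{U\le b\}$, and integrate over $b$ between the quartiles $b_1<b_3$ of $U$. By (5) and (12),

$$(b_3-b_1)/32\le\mathbb E|U(X_n)-U(X_0)|\le\sqrt{7n/2}.$$

The quartiles of $T$ are at least $1/(2\rho_*)$ apart, and $\rho\in[\rho_*/4,\rho_*]$ at both by (7). Since $U=dT-\log\rho(T)+\text{const}$ is increasing in $T$, we get $b_3-b_1\ge d/(2\rho_*)-\log4$. Thus $d^2/\rho_*^2\le Cn$, and (8) gives $\Lambda\le Cn$. ∎

**Proof of Corollary 3.8.** We have $|X|^2\sim\nu\chi_d^2/\chi_\nu^2$ with independent factors. Also,

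$$\operatorname{Var}\log\chi_m^2=\sum_{i\ge0}(m/2+i)^{-2}\asymp m^{-1}+m^{-2}.$$

The formula for $\Lambda$ follows from (8). Applying (6) to the coordinates of $x/|x|$ and using (11) gives $\operatorname{Gap}(P)\le16/d$. With Proposition 3.5, this yields $\operatorname{Gap}(P)\le C/\Lambda$.

For the lower bound, we apply Lemmas A.2 and A.5 on $\Omega_0=\mathbb R^d\setminus\{0\}$. It remains to check (i) with $\sigma=\delta w$ and constant $\varepsilon$. Here $G=(d+\nu)|x|^2/(\nu+|x|^2)$, which equals $d/2$ at $|x|=r_*$, where $r_*^2=\nu d/(d+2\nu)\le\nu$. Lemma A.4 with $\eta=1/2$ covers $|x|>r_*$.

Let $0<|x|\le r_*$. Then $w(x)\le r_*/d\asymp\theta_0$. With probability at least $c$, the proposal $y=x+\theta_0N$ has $0\le N\cdot x/|x|\le1$ and $cd\le|N|^2\le Cd$. For these proposals and $|x'-x|\le\delta r_*/d$ with $\delta$ small,

$$|y|^2-|x'|^2\asymp r_*^2/d.$$

The derivative of $U$ with respect to $|x|^2$ is of order $d/r_*^2$ throughout $|x|\le Cr_*$. Hence $U(y)-U(x')\asymp1$, and (1) gives $p(x',y)\ge cq_0(x',y)$. Step 3 of Lemma A.4 now yields (i). ∎

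### A.4 Langevin proposals

**Proof of Theorem 3.9.** After an affine change of variables, $M=I$ and the target is centred. Expanding the kinetic energy gives

$$\ell=U(x)-U(y)+\tfrac12(y-x)\cdot\big(\nabla U(x)+\nabla U(y)\big)+\tfrac{\theta^2}8\big(|\nabla U(x)|^2-|\nabla U(y)|^2\big).\tag{14}$$

*(a)* Here $U(x)=\frac\alpha2\log(1+x^\top Hx)$, with $\alpha=d+\nu$ and $H$ positive definite. We apply Lemma A.3 with $r=1+|x|$ and $Y=2x/\nu$. For fixed $x$ and $\theta_0$, (14) equals $-U(y)+\frac12y\cdot\nabla U(x)+O(1)$. This tends to $-\infty$ as $|y|\to\infty$ with $y\cdot\nabla U(x)\le0$, so $\ell(x,\cdot,\theta_0)\not\equiv0$. It remains to prove (i) at $x=Re$, with $|e|=1$ and $R$ large.

Dividing positions and step sizes by $R$ turns the leapfrog map into that of

$$U_R(v)=\tfrac\alpha2\log(R^{-2}+v^\top Hv),$$

and leaves $\ell$ unchanged. For a small rescaled step $\vartheta$, Taylor expansion of (14) gives $\ell=\vartheta^3b_R(v,z)+O(\vartheta^4)$, where

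$$b_R(v,z)=\tfrac1{12}\nabla^3U_R(v)[z,z,z]-\tfrac14\nabla^2U_R(v)[z,\nabla U_R(v)].$$

The error is uniform over $1/2\le|v|\le2$, $|z|\le2$, and $R\in[1,\infty]$.

Since $U_\infty(tv)=U_\infty(v)+\alpha\log t$, we have $\nabla^3U_\infty(e)[e,e,e]=2\alpha$ and $\nabla^2U_\infty(e)e=-\nabla U_\infty(e)$. Therefore

$$b:=b_\infty(e,e)=\alpha/6+|\nabla U_\infty(e)|^2/4\in[\alpha/6,C].$$

The function $b_R$ is odd in $z$. By uniform continuity, there is $\delta_0>0$, independent of $e$, such that

$$0.9\,b\vartheta^3\le|\ell|\le1.1\,b\vartheta^3\tag{15}$$

whenever $|v-e|$, $\min\{|z-e|,|z+e|\}$, $1/R$, and $\vartheta$ are all at most $\delta_0$.

Fix a constant $\tau$ much smaller than $\delta_0$, and choose $j$ with $\vartheta=\theta_j/R\in[\tau,2\tau)$. For large $R$ we have $j\ge0$. Let $E$ be the ball of radius $\delta_0\theta_j/4$ about the proposal from $(x,e)$ at step size $\theta_j$. Let $|x'-x|\le\delta R$, with $\delta$ much smaller than $\tau\delta_0$.

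Each $y\in E$ is proposed from $x'$ with a momentum satisfying $|z-e|\le\delta_0/2$. Moreover, $|y/R-e|\le\delta_0$ and $|z'+e|\le\delta_0$. By (15), both searches see $|\ell|\le1.1b\vartheta^3$ at $\theta_0,\dots,\theta_j$, and $|\ell|\ge7.2b\vartheta^3$ at $\theta_{j+1}$. Both therefore return $j$ when $2b\vartheta^3<A<7b\vartheta^3$.

It follows that $p(x',y)\ge cR^{-d}$ on $E$, which has volume at least $cR^d$. This proves (i).

*(b)* Here $U(x)=x^\top Hx/2$ with $H$ positive definite, and (14) becomes

$$\ell=\tfrac{\theta^2}8\big(|Hx|^2-|Hy|^2\big),\qquad y=(I-\theta^2H/2)x+\theta z.$$

Fix a unit vector $e$ and put $x=Re$. For almost every $z$, each $\ell(Re,z,\theta_j)$ is a nonconstant polynomial in $R$. Indeed, if $(I-\theta_j^2H/2)e\ne0$ its linear coefficient is almost surely nonzero, and otherwise its quadratic coefficient is nonzero.

Fix such a $z$ and the thresholds $A,B$, and let $R\to\infty$. Every $|\ell_j|$ diverges, so the selected index $j$ tends to $-\infty$ and $\theta=\theta_j\to0$. At this step size,

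$$B\ge|\ell|\ge c(\theta^2R)^2-C(\theta^3R+\theta^4).$$

Hence $\theta^2R=O(1)$ and $y-x=O(1)$.

The reverse search starts from $y$ with momentum $z'=-z+\theta H(x+y)/2$. At step size $2\theta$ it reaches

$$y''=y+2\theta z'-2\theta^2Hy=y-2\theta z+\theta^2H(x-y)=y+O(\theta).$$

Consequently,

$$\ell(y,z',2\theta)=\tfrac{\theta^2}2\big(|Hy|^2-|Hy''|^2\big)=O(\theta^3R)\to0.$$

A search can return $j<0$ only if $|\ell|>B$ at $\theta_{j+1}$. The proposal is therefore rejected for all large $R$.

Let $a(x)$ be the probability of accepting a move from $x$. Dominated convergence gives $a(Re)\to0$ for every $e$, and hence the average of $a$ over the sphere of radius $R$ tends to zero. For each $\epsilon>0$ there is thus a set $S$ with $0<\pi(S)\le1/2$ on which $a\le\epsilon$. Taking $f=\mathbf 1_S$ in (6) gives $\operatorname{Gap}(P)\le2\epsilon$, so the gap is zero. ∎
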